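# One-Way Functions and the Average-Case Complexity of Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

The private multiplicative weights mechanism of Hardt and Rothblum answers very many counting queries, in time linear in the size $N$ of the data universe. The standard proofs that this time cannot be made polylogarithmic in $N$ rest on cryptography. We prove a converse for inputs drawn by a polynomial-time sampler.

Suppose that infinitely-often one-way functions do not exist. For every such sampler we construct two polynomial-time mechanisms. Both are $(\varepsilon,\delta)$-differentially private on *every* database, and accurate with high probability on the sampled one.

The first releases a synthetic database without being given any queries. It is accurate for any family of $k$ queries determined by public information, once the number $n$ of rows exceeds a fixed polynomial in $\log N$, $\log k$ and the accuracy and privacy parameters. The second is interactive. It answers polynomially many queries that are sampled, non-adaptively, together with the database. Its error is within a factor $n^\gamma$ of the Hardt–Rothblum bound, for any constant $\gamma>0$.

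Combined with Ullman's attack, each result gives an equivalence: such mechanisms exist for all samplers if and only if infinitely-often one-way functions do not exist.

## 1 Introduction

A curator holds $n$ records from a universe $U=\{0,1\}^d$ of size $N=2^d$, and wants to publish statistics about them under differential privacy [DMNS06]. Far more is known to be possible in exponential time than in polynomial time. This paper asks what causes that gap.

**General mechanisms.** Blum, Ligett and Roth [BLR08] showed that a private synthetic database can preserve $k$ counting queries when $n$ is polynomial in $d$ and $\log k$. The private multiplicative weights (PMW) mechanism of Hardt and Rothblum [HR10] answers the queries interactively. Up to logarithmic factors its error is $d^{1/4}/\sqrt{\varepsilon n}$, which is optimal [BUV14]. It spends time linear in $N$ on each query.

**Hardness results.** If one-way functions exist, then polynomial time does not suffice for any of the following tasks:

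- generating private synthetic data [DNR+09, UV11];
- answering $n^{2+o(1)}$ given queries [Ull13];
- summarizing an exponentially large family of queries [KMUW18].

Cryptographic hardness is also known for private learning [BZ16] and private coresets [GGK+26]. The hard instances are produced by efficient samplers, whose rows are typically keys, signatures or ciphertexts.

**Average-case mechanisms.** Hardt and Rothblum pointed out how artificial such databases are. They proposed keeping privacy for all databases while asking for accuracy only on typical ones. They achieved time polylogarithmic in $N$ for non-adaptive queries on data from a very smooth distribution, and asked which other families of databases are tractable. Smoothness is studied further in [HRS20, Huh26]. Other efficient mechanisms require a learning algorithm or an optimization oracle for the query class [HRS12, NRW19].

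Their proposal leads to three questions.

1. Can an efficiently samplable distribution be hard to sanitize for a reason other than cryptography?
2. If one-way functions can be inverted, can one release synthetic data for exponentially many queries in polynomial time?
3. Can one then also approach the error of PMW, interactively?

The obvious approach is to implement an existing mechanism with an inverter, and it runs into two obstacles. PMW has to find records satisfying constraints that nobody sampled together with a solution, and search problems of that kind may be hard even if there are no one-way functions. Moreover, an inverter works only on average, whereas privacy must hold in the worst case.

### 1.1 This Work

A *source* is a probabilistic polynomial-time algorithm that, on input $1^n$, outputs a database $x\in U^n$ and public information $z$. The rows may be arbitrarily correlated with one another and with $z$. Our mechanisms receive $(z,x)$, but not the coins of the source. Section 3 gives the definitions and our conventions on parameters.

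**Synthetic data without the queries.** Our main theorem answers Question 2.

**Theorem 1.1.** *There is an absolute constant $C$ for which the following holds. Suppose that infinitely-often one-way functions do not exist. Fix a source, and parameters satisfying*

$$n\ \geqslant\ C\cdot\frac{d\,\log^3(2k)\,\log(2/\delta)}{\alpha^4\beta^2\varepsilon}\tag{1}$$

*for all large $n$. Then there is a polynomial-time mechanism, $(\varepsilon,\delta)$-differentially private on all inputs, with the following property. For all large $n$ and every assignment $z\mapsto\mathcal Q_z$ of families of at most $k$ functions $U\to[0,1]$, with probability at least $1-\beta$ over the source and the mechanism, the output is a database $y$ such that*

$$|f(y)-f(x)|\leqslant\alpha\qquad\text{for all } f\in\mathcal Q_z .$$

The mechanism is not told $\mathcal Q_z$, and the queries need not be efficiently computable. For example, let $\mathcal Q_z$ consist of all circuits with $s$-bit descriptions, so that the required $n$ is proportional to $ds^3$. One release then answers all of these queries. This covers adaptive analysts of unlimited power, provided that their queries have this size.

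The theorem also lets us recover planted solutions privately.

**Corollary 1.2.** *Make the assumptions of Theorem 1.1 with $k=2^s$. Let $\mathcal L_z(\psi,u)\in[0,1]$ be any loss function, where $\psi\in\{0,1\}^s$. Suppose that the source also produces a hidden $\psi^*$ whose average loss on $x$ is always at most some bound $v(z)$. Then there is a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that, for all large $n$, finds with probability at least $1-2\beta$ a $\psi$ whose average loss on $x$ is at most $v(z)+2\alpha$.*

With $v=0$, this is proper private learning of a samplable target from samplable examples.

**An interactive mechanism.** Theorem 1.1 gives error of order $n^{-1/4}$. A different construction answers Question 3. A *query source* is a source that also outputs Boolean circuits $f_1,\dots,f_k$ on $U$. These may be much longer than the database, and may depend on all the secrets of the source.

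**Theorem 1.3.** *Suppose that infinitely-often one-way functions do not exist. Fix constants $c,\gamma>0$ and a query source with $k\leqslant n^c$. There is a polynomial-time interactive mechanism that is $(\varepsilon,\delta)$-differentially private for all databases and all adaptive adversaries. When it receives the sampled queries one at a time, for all large $n$, with probability at least $1-n^{-c}$ every answer has error at most*

$$n^{\gamma}\cdot\frac{\big(d\log(1/\delta)\big)^{1/4}}{\sqrt{\varepsilon n}} .$$

As in the smooth case of [HR10], this accuracy guarantee is for queries that do not depend on earlier answers.

**A characterization.** For these tasks, the answer to Question 1 is therefore no.

**Theorem 1.4.** *The following statements are equivalent.*

1. *Infinitely-often one-way functions do not exist.*
2. *The conclusion of Theorem 1.1 holds for all sources and all parameters satisfying (1).*
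3. *The conclusion of Theorem 1.3 holds for all query sources and parameters.*
4. *For every query source with $d=O(\sqrt n)$ and $k=O(n^2)$, some polynomial-time $(1,n^{-2})$-differentially private mechanism, given all the queries at once, has maximum error at most $1/20$ with probability at least $19/20$ for all large $n$.*

The implication from 4 to 1 is Ullman's attack [Ull13]. The implications from 1 to 2 and from 1 to 3 are our contribution.

| Mechanism | Accurate on | Queries | Error in terms of $n$ | Time in terms of $N$ | Assumption |
|---|---|---|---|---|---|
| [HR10] | all databases | adaptive | $n^{-1/2}$ | $\tilde O(N)$ | none |
| [HR10] | very smooth data | non-adaptive | $n^{-1/2}$ | polylog $N$ | none |
| Theorem 1.1 | any source | unseen family $\mathcal Q_z$ | $n^{-1/4}$ | polylog $N$ | no one-way functions |
| Theorem 1.3 | any query source | non-adaptive | $n^{-1/2+\gamma}$ | polylog $N$ | no one-way functions |

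*Figure 1: Comparison with PMW. Privacy is worst-case in every row. One-way functions are meant in the infinitely-often sense.*

One-way functions are widely believed to exist, so our theorems are best read as reductions. They reduce private release to ordinary prediction on simulated data, and they show that any hard source in their range of parameters yields a one-way function. The exponents in the running times depend on the source, and in Theorem 1.3 also on $c$ and $\gamma$.

**Earlier converses.** Dwork et al. [DNR+09] related the hardness of summaries to a form of traitor tracing. Nissim, Stemmer and Tsfadia [NST23] derived key agreement from a structured kind of attack in adaptive data analysis. Bun et al. [BGH+23] used inverters to make an algorithm replicable, starting from one that is already efficient and private. Non-private learning without one-way functions is developed in [IL90, NR06, HN23]. We know of no earlier work that obtains general private release from the absence of one-way functions.

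## 2 Overview of proof and techniques

**A random walk on databases.** Split $x$ at random into blocks of $m$ rows. Given one block, an inverter can sample what a second block of the same database might look like. Repeating this step gives a reversible Markov chain. The chain starts in its stationary distribution, so a single inverter serves for every step.

We run the chain for up to $L$ steps and keep $r$ rows of the last block. Two effects compete.

- The value of a query drifts by about $\sqrt{L/m}$.
- The output has only $rd$ bits, so its entropy grows by at most $rd/L$ in an average step. Hence walks from consecutive states of the chain have similar output distributions.

Two real blocks of $x$ are distributed exactly like two consecutive states. So if $rd\ll L\ll m$, most blocks of $x$ lead to nearly the same distribution over accurate synthetic databases.

The entropy argument is borrowed from the study of harmonic functions on random graphs [BDKY15]. The drift bound uses the forward–backward martingale decomposition of Lyons and Zheng, as in [NPSS06].

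**Worst-case privacy.** We use a second inverter to turn the walk into a model whose probabilities can be computed exactly. Each block defines one distribution, and we sample from a weighted combination of their pointwise order statistics. This is private however badly the inverters behave.

The step is an instance of sample-and-aggregate [NRS07]. Earlier conversions from distributional stability to privacy use correlated sampling [GKM21, BGH+23]. Rejection sampling from a pointwise minimum of models appears in [VKB23].

**Removing the feedback from PMW.** PMW combines a predictor with a private test that corrects its errors (see also [GRU12]). If we replace the predictor by an inverter, then the distribution it must invert depends on the inverter itself.

We avoid this circularity with a constant number of levels. Each level examines a random subset of the queries, $n^\gamma$ times denser than the subset of the level below. It obtains its guesses by imitating that lower level, and no level influences itself. Multiplicative weights appears only in the analysis, where it shows that the imitations are rarely far off. The subsampling resembles label-efficient prediction [CLS05], and constant-depth recursion of inverters is used for coin flipping in [BHT14].

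## 3 Preliminaries

**Notation.** For $f:U\to[0,1]$ and a tuple $x$ of rows, $f(x)$ is the average of $f$ over the rows. We write $\mathrm{TV}$ for total variation distance and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Logarithms are natural.

All parameters are functions of $n$ computable in time $\mathrm{poly}(n)$. We assume that $\varepsilon\leqslant1$, that $\alpha,\beta,\delta\leqslant1/2$, and that $d,\log k,1/\alpha,1/\beta,1/\varepsilon$ and $\log(1/\delta)$ are at most $\mathrm{poly}(n)$.

**Privacy.** A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private* if

$$\Pr[M(z,x)\in E]\leqslant e^\varepsilon\Pr[M(z,x')\in E]+\delta$$

for every $z$, every event $E$, and all $x,x'$ differing in one row. For an interactive mechanism, this must hold for its transcript with every adaptive adversary.

Our algorithms draw uniform integers, biased coins and Laplace variables. Their outputs are discrete, and can be simulated with fair coins in polynomial time to within total variation distance $2^{-n}\delta/8$. We therefore analyze the exact versions and prove $(\varepsilon,\delta/2)$-privacy for them. Our bounds on failure probabilities leave room for the simulation error.

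**Probability tools.**

**Fact 3.1** ([Hoe63])**.** *Let $B$ consist of $m$ rows drawn without replacement from $x$. Then $\Pr[|f(B)-f(x)|>t]\leqslant2e^{-2mt^2}$. By integration, $\|f(B)-f(x)\|_p\leqslant\sqrt{p/m}$ for $p\geqslant2$.*

**Fact 3.2** ([Rio09])**.** *If $D_1,\dots,D_j$ are martingale differences and $p\geqslant2$, then $\|\sum_iD_i\|_p^2\leqslant(p-1)\sum_i\|D_i\|_p^2$.*

**Lemma 3.3.** *Let $A_1,\dots,A_k\in\{0,1\}$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_k$. For $u>0$, each of the following inequalities fails with probability at most $e^{-u}$:*

$$\sum_t\mu_t\leqslant2\Big(\sum_tA_t+u\Big),\qquad\qquad\sum_tA_t\leqslant2\sum_t\mu_t+u .$$

*Proof.* The conditional means of $e^{-A_t}$ and $e^{A_t}$ are at most $e^{-\mu_t/2}$ and $e^{2\mu_t}$, respectively. So $\exp\sum_t(\mu_t/2-A_t)$ and $\exp\sum_t(A_t-2\mu_t)$ have expectation at most $1$. Apply Markov's inequality. ∎

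**One-way functions.** We abbreviate probabilistic polynomial time as PPT. The statement that *infinitely-often one-way functions do not exist* means the following: every polynomial-time function can be inverted on a random input by some PPT algorithm, with inverse-polynomial probability, at all large input lengths. We use two classical theorems in their standard forms for this notion.

**Theorem 3.4** ([IL89])**.** *Suppose that infinitely-often one-way functions do not exist. Let a PPT algorithm output a pair $(V,W)$ on input $1^n$, and let $\eta$ be inverse polynomial. Then there is a PPT algorithm $I$ such that, for all large $n$,*

$$\mathbb E_V\,\mathrm{TV}\big(I(1^n,V),\ \mathrm{Law}(W\mid V)\big)\leqslant\eta .$$

Here $I$ samples nearly uniform coins consistent with $V$, and recomputes $W$. We omit the input $1^n$, and we replace malformed outputs by a default value.

**Theorem 3.5** ([HILL99])**.** *Let $q(\ell)>\ell$ be a polynomial. Suppose that, for every polynomial-time map from $\ell$ bits to $q(\ell)$ bits, some PPT algorithm distinguishes its output on a random seed from uniform, with inverse-polynomial advantage, for all large $\ell$. Then infinitely-often one-way functions do not exist.*

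An *explicit model* is a deterministic polynomial-time algorithm that takes a string $V$, a tape $\omega$ and a prefix of a $b$-bit string, and returns a dyadic probability for the next bit. For **every** $V$ and $\omega$ it defines a distribution $Q_{V,\omega}$ on $\{0,1\}^b$. We can sample this distribution and evaluate its probabilities exactly.

**Lemma 3.6.** *In the setting of Theorem 3.4, let $W\in\{0,1\}^b$. There is an explicit model such that, for a uniformly random tape $\omega$ and all large $n$,*

$$\mathbb E_{V,\omega}\,\mathrm{TV}\big(Q_{V,\omega},\mathrm{Law}(W\mid V)\big)\leqslant\eta .$$

*Proof.* Apply Theorem 3.4, with error $\eta/(2b)$, to the pair $((V,W_{<i}),W_i)$ for a uniform $i\in[b]$. The model runs $I$ on $a$ disjoint segments of $\omega$ and returns the average output, where $a\geqslant(2b/\eta)^2$ is a power of two. On average over $V,W,i,\omega$, this differs from the true conditional probability by at most $\eta/(2b)+a^{-1/2}\leqslant\eta/b$.

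Couple the two distributions bit by bit. The probability that they first disagree at position $i$ is at most the expected error at the prefix $W_{<i}$. Summing over $i$ proves the lemma. ∎

## 4 A random walk mechanism for synthetic data

**Choice of parameters.** We set

$$T=\lceil12\log(4/\beta)\rceil,\qquad\zeta=\frac{\beta}{6T},\qquad p=\lceil\log(k/\zeta)\rceil,$$

$$r=\Big\lceil\frac{36p}{\alpha^2}\Big\rceil,\qquad L=\Big\lceil\frac{1728\,rd}{\beta}\Big\rceil,\qquad m=\Big\lceil\frac{42^2p^2L}{\alpha^2}\Big\rceil,$$

$$\varepsilon_0=\frac\varepsilon T,\qquad h=1+\Big\lceil\frac2{\varepsilon_0}\log\frac{2T}\delta\Big\rceil,\qquad G=3h .$$

Let $w_1,\dots,w_h$ be proportional to $(1+\varepsilon_0)^j$ and sum to $1$. Then $w_1\leqslant(1+\varepsilon_0)^{-(h-1)}\leqslant\delta/(2T)$. The mechanism uses

$$Gm=O\Big(\frac{d\,p^3\,T\log(2T/\delta)}{\alpha^4\beta\varepsilon}\Big)$$

rows. Since $\log^5(2/\beta)=O(1/\beta)$, condition (1) ensures that $Gm\leqslant n$. For the finitely many $n$ where it fails, the mechanism outputs $\perp$.

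**The walk.** Draw $(z,x)$ from the source and permute the rows uniformly. Cut the first $Gm$ rows into ordered blocks $B_1,\dots,B_G$ of size $m$. Let $P_z(B)$ be the law of $B_2$ given $z$ and $B_1=B$.

Set $X_0=B_1$, and draw $X_j\sim P_z(X_{j-1})$ with fresh randomness. Given $z$, the pair $(B_1,B_2)$ is exchangeable. So, given $z$, the chain is stationary and reversible, and each pair $(X_{j-1},X_j)$ has the law of $(B_1,B_2)$.

Let $Y_j$ be the first $r$ rows of $X_j$, and let $K_{z,j}(B)$ be its law given $z$ and $X_0=B$. Put $Y=Y_J$ for an independent uniform $J\in[L]$. Its law given $z$ and $X_0=B$ is

$$K_z(B)=\frac1L\sum_{j=1}^LK_{z,j}(B).$$

The mechanism in Figure 2 uses an explicit model $Q_{z,B,\omega}$ on $U^r$, which is meant to approximate $K_z(B)$.

> **Input:** public information $z$ and a database $x\in U^n$.
>
> 1. Permute the rows at random and form the blocks $B_1,\dots,B_G$. Draw a tape $\omega$ and let $Q_g=Q_{z,B_g,\omega}$.
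> 2. For $y\in U^r$, let $\bar Q(y)$ be the mean of $Q_1(y),\dots,Q_G(y)$. Let $Q_{(1)}(y)\geqslant\dots\geqslant Q_{(G)}(y)$ be the same numbers in sorted order. Define
> $$\mu(y)=\frac16\sum_{j=1}^hw_j\,Q_{(h+j)}(y).$$
> 3. Repeat up to $T$ times: choose $g\in[G]$ uniformly, draw $y\sim Q_g$, and with probability $\mu(y)/\bar Q(y)$ output $y$ and stop.
> 4. If no trial succeeds, output $\perp$.

*Figure 2: The random walk mechanism.*

The quantities in step 2 are computed only at the sampled points, so the running time is polynomial. Since $(h+1)Q_{(h+1)}(y)\leqslant3h\,\bar Q(y)$, we have

$$\mu(y)\leqslant\tfrac16Q_{(h+1)}(y)\leqslant\tfrac12\bar Q(y).\tag{2}$$

Thus step 3 is well defined, and a single trial outputs $y$ with probability exactly $\mu(y)$. We write $|\mu|=\sum_y\mu(y)$, which is at most $1/2$.

### 4.1 Utility analysis

Call $y$ *inaccurate* if $|f(y)-f(x)|>\alpha$ for some $f\in\mathcal Q_z$. The first two lemmas use no computational assumption.

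**Lemma 4.1 (The walk stays accurate).** *$Y$ is inaccurate with probability at most $\zeta$.*

*Proof.* Condition on $z$, and fix $f\in\mathcal Q_z$ and $j\in[L]$. Let $\Delta_i=f(X_i)-f(X_{i-1})$. It has the law of $f(B_2)-f(B_1)$, so Fact 3.1 gives $\|\Delta_i\|_p\leqslant\sigma:=2\sqrt{p/m}$.

Let $a(B)=\mathbb E[\Delta_1\mid X_0=B]$. By Jensen's inequality and stationarity, $\|a(X_i)\|_p\leqslant\sigma$. Define

$$D_i=\Delta_i-a(X_{i-1}),\qquad D_i'=-\Delta_i-a(X_i).$$

The sequence $D_1,\dots,D_j$ consists of martingale differences. By reversibility, so does $D'_j,\dots,D'_1$. All these variables have $p$-norm at most $2\sigma$. Summing $D_i-D_i'$ gives

$$2\big(f(X_j)-f(X_0)\big)=\sum_{i=1}^jD_i-\sum_{i=1}^jD_i'+a(X_0)-a(X_j).$$

By Fact 3.2,

$$\|f(X_j)-f(X_0)\|_p\leqslant2\sigma\sqrt{pj}+\sigma\leqslant6p\sqrt{L/m}.$$

The block $X_j$ has the law of $B_1$, so its rows are in uniformly random order. Fact 3.1 therefore gives $\|f(Y_j)-f(X_j)\|_p\leqslant\sqrt{p/r}$. It also gives $\|f(X_0)-f(x)\|_p\leqslant\sqrt{p/m}$. Hence

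$$\|f(Y_j)-f(x)\|_p\leqslant\sqrt{p/r}+7p\sqrt{L/m}\leqslant\alpha/3 .$$

By Markov's inequality, the error exceeds $\alpha$ with probability at most $3^{-p}\leqslant\zeta/k$. Take a union bound over $\mathcal Q_z$, and average over $j$ and $z$. ∎

**Lemma 4.2 (The walk forgets its block).** $\ \mathbb E\big[\mathrm{TV}(K_z(B_1),K_z(B_2))^2\big]\leqslant3rd/L$.

*Proof.* Let $H_j=H(Y_j\mid z,X_0)$ be the conditional Shannon entropy, so that $0\leqslant H_j\leqslant rd$. For $j\geqslant1$, the Markov property and stationarity give $H(Y_j\mid z,X_0,X_1)=H_{j-1}$. Thus $H_j-H_{j-1}$ is the mutual information between $Y_j$ and $X_1$ given $(z,X_0)$. That is,

$$H_j-H_{j-1}=\mathbb E\ \mathrm{KL}\big(K_{z,j-1}(X_1)\,\big\|\,K_{z,j}(X_0)\big).$$

Let $t_j=\mathrm{TV}(K_{z,j-1}(X_1),K_{z,j}(X_0))$. Summing over $j$ and applying Pinsker's inequality yields $\sum_{j=1}^L\mathbb E\,t_j^2\leqslant rd/2$.

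The mixture $\frac1L\sum_{j=1}^LK_{z,j-1}(X_1)$ is within $1/L$ of $K_z(X_1)$. Therefore

$$\mathrm{TV}(K_z(X_0),K_z(X_1))\leqslant\frac1L\sum_{j=1}^Lt_j+\frac1L .$$

The expected square of the right side is at most $rd/L+2/L^2\leqslant3rd/L$. Finally, $(z,X_0,X_1)$ has the law of $(z,B_1,B_2)$. ∎

**Lemma 4.3 (An efficient model).** *If infinitely-often one-way functions do not exist, there is an explicit model such that, for all large $n$,*

$$\mathbb E\ \mathrm{TV}\big(Q_{z,B_1,\omega},K_z(B_1)\big)\leqslant\zeta.\tag{3}$$

*Proof.* Apply Theorem 3.4 to $V=(z,B_1)$ and $W=B_2$, with error $\zeta/(2L)$. Run the walk with the resulting algorithm $I$ in place of $P_z$, and call its output $\hat Y$.

Couple this walk with the true one, step by step. They first disagree at step $j$ with probability at most $\mathbb E\,\mathrm{TV}(I(z,X_{j-1}),P_z(X_{j-1}))$. This is at most $\zeta/(2L)$, because $(z,X_{j-1})$ has the law of $(z,B_1)$. So the law of $\hat Y$ given $(z,B_1)$ is within expected distance $\zeta/2$ of $K_z(B_1)$.

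The pair $((z,B_1),\hat Y)$ can be sampled in polynomial time. Apply Lemma 3.6 to it, with error $\zeta/2$. ∎

**Lemma 4.4 (Utility).** *If (3) holds, the mechanism outputs $\perp$ or an inaccurate database with probability at most $11\beta/12$.*

*Proof.* We first bound the probability of an inaccurate output. By (2), given the blocks and the tape, the mechanism outputs $y$ with probability at most $T\bar Q(y)/2$. The tuple $(z,x,B_g,\omega)$ has the same law for every $g$. So (3) implies that, for every function $\Phi$ with values in $[0,1]$,

$$\mathbb E\big[\Phi(z,x,\mathrm{output})\cdot\mathbf 1\{\mathrm{output}\neq\perp\}\big]\leqslant\frac T2\big(\mathbb E\,\Phi(z,x,Y)+\zeta\big).\tag{4}$$

By Lemma 4.1, an inaccurate output thus has probability at most $T\zeta=\beta/6$.

We next bound the probability of $\perp$. Let $\Lambda=\frac1G\sum_g\mathrm{TV}(Q_1,Q_g)$. For each $y$, more than $G/3$ of the numbers $Q_g(y)$ are at most $Q_{(2h)}(y)$. Hence

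$$Q_1(y)-Q_{(2h)}(y)\leqslant\frac3G\sum_g\big(Q_1(y)-Q_g(y)\big)_+ .$$

Summing over $y$ gives $\sum_yQ_{(2h)}(y)\geqslant1-3\Lambda$. Since $\mu\geqslant Q_{(2h)}/6$, we get $|\mu|\geqslant1/12$ whenever $\Lambda\leqslant1/6$. In that case all $T$ trials fail with probability at most $e^{-T/12}\leqslant\beta/4$.

By the triangle inequality, $\Lambda\leqslant\Lambda'+\Lambda''$, where

$$\Lambda'=\frac1G\sum_g\mathrm{TV}(K_z(B_1),K_z(B_g)),\qquad\Lambda''=\mathrm{TV}(Q_1,K_z(B_1))+\frac1G\sum_g\mathrm{TV}(Q_g,K_z(B_g)).$$

The blocks are exchangeable, so Lemma 4.2 and Jensen's inequality give $\mathbb E[\Lambda'^2]\leqslant3rd/L$. Thus $\Pr[\Lambda'>1/12]\leqslant432rd/L\leqslant\beta/4$. By (3), $\mathbb E\Lambda''\leqslant2\zeta$, so $\Pr[\Lambda''>1/12]\leqslant24\zeta\leqslant\beta/4$.

The four failure probabilities sum to at most $11\beta/12$. ∎

### 4.2 Privacy analysis

**Lemma 4.5 (Privacy).** *For every explicit model, the mechanism of Figure 2 is $(\varepsilon,\delta/2)$-differentially private.*

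*Proof.* Fix $z$, the permutation and the tape. Two neighboring databases give lists $(Q_g)$ and $(Q'_g)$ that differ in at most one entry. Consequently $Q'_{(i)}(y)\leqslant Q_{(i-1)}(y)$ for all $i\geqslant2$ and all $y$. Using $w_j=(1+\varepsilon_0)w_{j-1}$ and (2),

$$\mu'(y)\leqslant\frac{w_1}6Q'_{(h+1)}(y)+\frac16\sum_{j=2}^hw_jQ_{(h+j-1)}(y)\leqslant\frac{w_1}2\bar Q'(y)+(1+\varepsilon_0)\mu(y).$$

So $\mu'(E)\leqslant(1+\varepsilon_0)\mu(E)+w_1/2$ for every $E\subseteq U^r$.

It remains to consider the failure of a trial. Exchanging the roles of the two databases gives $|\mu|-|\mu'|\leqslant\varepsilon_0|\mu'|+w_1/2$. Since $|\mu'|\leqslant1/2\leqslant1-|\mu|$,

$$1-|\mu'|\leqslant(1+\varepsilon_0)(1-|\mu|)+w_1/2 .$$

A single trial is therefore $(\varepsilon_0,w_1)$-differentially private. The output is a function of $T$ independent trials, so basic composition gives $(\varepsilon,\delta/2)$-privacy. Averaging over the permutation and the tape preserves this guarantee. ∎

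Theorem 1.1 follows from Lemmas 4.3–4.5. Neither the model nor the mechanism depends on the families $\mathcal Q_z$.

*Proof of Corollary 1.2.* Apply Theorem 3.4 to $V=(z,Y_0)$ and $W=\psi^*$, with error $\zeta$, to obtain $I$. The algorithm runs Figure 2 and, on obtaining $y$, outputs $I(z,y)$. It is private by post-processing.

By Fact 3.1, the loss of $\psi^*$ on $Y_0$ exceeds $v(z)+\alpha$ with probability at most $2e^{-2r\alpha^2}\leqslant\zeta$. Let $\Phi(z,y)$ be the probability that $I(z,y)$ has loss above $v(z)+\alpha$ on $y$. Then $\mathbb E\,\Phi(z,Y_0)\leqslant2\zeta$.

By stationarity, $(z,Y)$ has the law of $(z,Y_0)$. So (4) shows that $I$ fails in this way on the released database with probability at most $3T\zeta/2=\beta/4$. Finally, apply Theorem 1.1 with $\mathcal Q_z=\{\mathcal L_z(\psi,\cdot):\psi\in\{0,1\}^s\}$. Except with probability $\beta$, every $\psi$ has losses on $x$ and $y$ that differ by at most $\alpha$. ∎

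## 5 Achieving nearly optimal error interactively

We now prove Theorem 1.3. We may take $c$ and $\gamma$ to be rational. The notation of this section is independent of that of Section 4.

**Choice of parameters.** Let $\alpha_0=(d\log(1/\delta))^{1/4}/\sqrt{\varepsilon n}$. We may assume that $n^\gamma\alpha_0<1$, since otherwise any answer in $[0,1]$ will do. Let $\alpha$ be a rational number within a factor $2$ of $n^{\gamma/2}\alpha_0$. Let $F$ be the least power of two that is at least $n^\gamma$, and set

$$R=\lceil c/\gamma\rceil,\qquad u=\lceil\log(6Rn^c)\rceil,\qquad D=\lceil4d/\alpha^2\rceil,\qquad M=9F(D+u).$$

Level $i\in[R]$ has sampling rate $q_i=F^{i-R}$. Thus $q_R=1$ and $q_1k\leqslant F$. Its threshold $\tau_i$ and error bound $\rho_i$ are given by

$$\tau_1=0,\qquad\rho_i=\tau_i+\alpha,\qquad\tau_{i+1}=3\rho_i+2\alpha .$$

Since $R$ is a constant, $\rho_R\leqslant3^R\alpha\leqslant n^\gamma\alpha_0$ for large $n$.

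All guesses and answers lie in the grid $\{0,1/n,\dots,1\}$. A *corrector* receives up to $k$ pairs $(f,g)$, each a query and a guess, and returns an estimate of $f(x)$ for each. The next lemma is the standard sparse vector technique.

**Lemma 5.1.** *For each $\tau\geqslant0$ there is a polynomial-time $(\varepsilon/R,\delta/(2R))$-differentially private corrector with the following property for large $n$. Outside an event of probability $e^{-u}$, if at most $M$ of the pairs have $|f(x)-g|>\tau$, then every estimate has error at most $\tau+\alpha$.*

*Proof.* Run AboveThreshold [DR14, §3.6] on the values $|f(x)-g|$, with threshold $\tau+\alpha/2$. On "below", return $g$. On "above", return $f(x)$ plus Laplace noise, rounded to the grid, and restart. After $M$ answers of "above", always return $g$.

This is a composition of at most $2M$ purely private steps. By advanced composition [DR14, §3.5], noise of scale $O(\sqrt{M\log(1/\delta)}/(\varepsilon n))$ suffices. At most $3k$ noise variables are used. Except with probability $e^{-u}$, all of them have magnitude

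$$O\Big(\frac{\sqrt{M\log(1/\delta)}\,\log n}{\varepsilon n}\Big)=O\Big(\frac{n^{\gamma/2}\alpha_0^2\log^{3/2}n}{\alpha}\Big)=O(\alpha_0\log^{3/2}n),$$

which is less than $\alpha/4$ for large $n$.

On this event, "below" implies $|f(x)-g|\leqslant\tau+\alpha$. Likewise, "above" implies $|f(x)-g|>\tau$, and the noisy estimate has error at most $\alpha/2$. If "above" has occurred $M$ times, the hypothesis implies that all remaining guesses have error at most $\tau$. ∎

The mechanism is shown in Figure 3. Level $i$ makes an observation $o^i_t$ in round $t$. Its *history* just before that observation is

$$\mathcal H^i_t=(z,f_1,o^i_1,\dots,f_{t-1},o^i_{t-1},f_t).$$

> **Input:** $z$ and $x$. Each level $i$ has its own corrector, with threshold $\tau_i$.
>
> On query $f_t$, do the following for $i=1,\dots,R$.
>
> 1. Set $g^i_t=0$ if $i=1$. Otherwise set $g^i_t=I_{i-1}(\mathcal H^{i-1}_t)$, using fresh coins.
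> 2. Toss a coin $s^i_t$ that equals $1$ with probability $q_i$. If $s_t^i=1$, let $o^i_t$ be the corrector's response to $(f_t,g^i_t)$. Otherwise let $o^i_t=\perp$.
>
> **Answer** $o^R_t$.

*Figure 3: The interactive mechanism.*

We define the algorithms $I_1,\dots,I_{R-1}$ in order. Once $I_1,\dots,I_{i-1}$ are fixed, levels $1,\dots,i$ form a polynomial-time process. Consider the sampler that draws an instance from the source, picks a uniform $t\in[k]$, and runs these levels through round $t$ with $s^i_t$ forced to equal $1$. It outputs $V=\mathcal H^i_t$ and $W=o^i_t$.

Let $I_i$ be given by Theorem 3.4 for this sampler, with error $e^{-u}/k$. Write $\nu^i_t$ for the law of $o^i_t$ given $\mathcal H^i_t$ and $s^i_t=1$. Then

$$\sum_{t=1}^k\mathbb E\ \mathrm{TV}\big(I_i(\mathcal H^i_t),\nu^i_t\big)\leqslant e^{-u}.\tag{5}$$

Since $R$ is a constant, the whole mechanism runs in polynomial time.

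### 5.1 Utility analysis

The following rule takes exponential time. We use it only in the proof.

**Lemma 5.2** ([HR10])**.** *For each $\rho\geqslant0$ there is a deterministic rule that predicts a value $c_t$ from the history, with the following property. If every observation $o_t\neq\perp$ is within $\rho$ of $f_t(x)$, then at most $D$ of these observations have $|o_t-c_t|>\rho+\alpha$.*

*Proof.* Maintain a distribution $\hat x$ on $U$, initially uniform, and predict $c_t=f_t(\hat x)$. When $|o_t-c_t|>\rho+\alpha$, make a multiplicative weights update toward $o_t$ with rate $\eta=\alpha/2$.

In such a round, $f_t(x)$ lies on the same side of $c_t$ as $o_t$, at distance more than $\alpha$. By the potential lemma of [HR10, Lemma 4.3], the relative entropy $\mathrm{KL}(x\|\hat x)$ falls by at least $\eta\alpha-\eta^2=\alpha^2/4$. Here $x$ is viewed as a histogram. This potential is nonnegative, and is initially at most $\log N\leqslant d$. ∎

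Let $E_i$ be the event that every observation $o^i_t\neq\perp$ is within $\rho_i$ of $f_t(x)$.

**Lemma 5.3.** *For large $n$, $\Pr[\neg E_1]\leqslant2e^{-u}$, and $\Pr[E_i\wedge\neg E_{i+1}]\leqslant5e^{-u}$ for each $i<R$.*

*Proof.* By Lemma 3.3, except with probability $e^{-u}$, level $1$ calls its corrector at most $2F+u\leqslant M$ times. Lemma 5.1 gives the first claim.

Now fix $i<R$, and drop the superscript $i$. Let $c_t$ be the predictions of Lemma 5.2 for level $i$, with $\rho=\rho_i$. Define

$$\begin{aligned}
A_t&=\mathbf 1\{s_t=1\text{ and }|o_t-c_t|>\rho_i+\alpha\},\\
\pi_t&=\Pr_{o\sim\nu_t}\big[\,|o-c_t|>\rho_i+\alpha\,\big],\\
e_t&=\mathbf 1\{|f_t(x)-c_t|>2\rho_i+\alpha\}.
\end{aligned}$$

On $E_i$ we have $\sum_tA_t\leqslant D$, and also $s_te_t\leqslant A_t$ for every $t$.

With respect to the histories, $A_t$ is adapted and has conditional mean $q_i\pi_t$. With respect to the histories together with $x$, the variable $s_te_t$ is adapted and has conditional mean $q_ie_t$. Apply Lemma 3.3 to both. Outside an event of probability $2e^{-u}$, the event $E_i$ implies

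$$\sum_t(\pi_t+e_t)\leqslant4(D+u)/q_i.\tag{6}$$

Now condition on the instance and on the entire run of levels $1,\dots,i$. The queries are non-adaptive, so the coins of level $i+1$ are independent of what we have conditioned on. Draw ideal guesses $\tilde g_t\sim\nu_t$ independently. By (5), we can couple them with the actual guesses $g_t^{i+1}$ so that all of them agree, except with overall probability $e^{-u}$.

If $e_t=0$ and $|\tilde g_t-c_t|\leqslant\rho_i+\alpha$, then $|\tilde g_t-f_t(x)|\leqslant3\rho_i+2\alpha=\tau_{i+1}$. So the event

$$s^{i+1}_t=1\quad\text{and}\quad|\tilde g_t-f_t(x)|>\tau_{i+1}$$

has conditional probability at most $q_{i+1}(\pi_t+e_t)$. These events are conditionally independent. When (6) holds, Lemma 3.3 shows that, except with probability $e^{-u}$, at most $8F(D+u)+u\leqslant M$ of them occur.

Lemma 5.1 then gives $E_{i+1}$, outside one more event of probability $e^{-u}$. The exceptional probabilities sum to $5e^{-u}$. ∎

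It follows that $\Pr[\neg E_R]\leqslant5Re^{-u}\leqslant\frac56n^{-c}$. Level $R$ observes every query, so on $E_R$ every answer has error at most $\rho_R\leqslant n^\gamma\alpha_0$.

### 5.2 Privacy analysis

Only the $R$ correctors read the database. The guesses are computed from $z$, the queries, fresh coins and earlier responses of the correctors. So the analyst, together with the rest of the mechanism, is an adaptive adversary that interleaves calls to the correctors.

By concurrent composition [Lyu22, VZ23], any such interleaving of $R$ independent $(\varepsilon/R,\delta/(2R))$-private interactive mechanisms is $(\varepsilon,\delta/2)$-private. This argument uses no property of the algorithms $I_i$. The proof of Theorem 1.3 is complete. ∎

## 6 Average-case complexity and one-way functions

*Proof of Theorem 1.4.* Theorems 1.1 and 1.3 show that statement 1 implies statements 2 and 3. Statement 2 implies statement 4: include the list of queries in $z$, and note that (1) holds for large $n$. Statement 3 implies statement 4 with $\gamma=1/4$, since the error is then $n^{-1/8+o(1)}$.

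It remains to show that statement 4 implies statement 1. This is the attack of [Ull13], analyzed with a fingerprinting identity as in [DSS+15]. We include it because we need the average-case, infinitely-often form.

Let $\Gamma$ be any polynomial-time map from $\ell$ bits to $2500(\ell+1)^4$ bits. Put $\ell=\lfloor\sqrt n\rfloor$ and $k=(50n)^2$. The source draws:

- uniform seeds $\sigma_1,\dots,\sigma_n\in\{0,1\}^\ell$;
- uniform biases $\theta_1,\dots,\theta_k\in[0,1]$;
- independent bits $v_{j,t}$ with mean $\theta_t$.

Using $n$ bits of precision for the biases changes the estimates below by exponentially small amounts. Row $j$ is $(j,\sigma_j)$, the string $z$ is empty, and

$$f_t(j,\sigma)=\Gamma(\sigma)_t\oplus b_{j,t},\qquad\text{where } b_{j,t}=v_{j,t}\oplus\Gamma(\sigma_j)_t .$$

Only the bits $b_{j,t}$ are built into the circuit, which returns $0$ when $j\notin[n]$. We have $f_t(x)=\frac1n\sum_jv_{j,t}$.

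Let $a_t\in[0,1]$ be the answers of the mechanism in statement 4. Then $\mathbb E|a_t-f_t(x)|\leqslant1/10$. Let $g(\theta)=\mathbb E[a_t\mid\theta_t=\theta]$. The answers depend on $\theta_t$ only through the bits $v_{j,t}$. Differentiating the probabilities of these bits, and then integrating by parts, gives

$$\sum_j\mathbb E[a_t(v_{j,t}-\theta_t)]=\int_0^1\theta(1-\theta)g'(\theta)\,d\theta=\int_0^1(2\theta-1)g(\theta)\,d\theta\geqslant\frac16-\frac1{10}=\frac1{15}.$$

The inequality uses $\int_0^1(2\theta-1)\theta\,d\theta=1/6$ and $\int_0^1|g(\theta)-\theta|\,d\theta\leqslant1/10$. For a uniform $J\in[n]$, the score $Z=\sum_ta_t(v_{J,t}-\theta_t)$ therefore has $\mathbb E|Z|\geqslant k/(15n)$.

Now replace row $J$ by a fixed row, leaving the queries unchanged. Since $|Z|\leqslant k$, privacy implies that, for large $n$,

$$\mathbb E|Z|\geqslant\frac1e\Big(\frac k{15n}-\frac k{n^2}\Big)\geqslant\frac k{50n}=\sqrt k .$$

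This experiment uses $\sigma_J$ only through $\Gamma(\sigma_J)$. If that string is replaced by a uniform one, then given $J$ and the biases, the answers are independent of the bits $v_{J,t}$. In that case $\mathbb E|Z|\leqslant(\mathbb EZ^2)^{1/2}\leqslant\sqrt k/2$.

A distinguisher for $\Gamma$ takes $n=\ell^2$, runs the experiment with its challenge in place of $\Gamma(\sigma_J)$, and accepts with probability $|Z|/k$. Its advantage is $\Omega(1/n)$ for all large $\ell$. Theorem 3.5 now gives statement 1. ∎

**Remark 6.1 (The source need not be known).** Fix the parameters and a polynomial time bound. Consider the source that runs the $i$-th probabilistic machine with probability $2^{-i}$, for $i\leqslant n$, within that time bound. It outputs a default instance in all remaining cases, including malformed output. The mechanisms built for this mixture work for every source with the same parameters and time bound. The failure probability for the $i$-th machine grows by at most the constant factor $2^i$.

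Two questions remain open. Theorem 1.1 handles adaptive queries when they are short, and Theorem 1.3 handles long queries when they are non-adaptive. We do not know whether hardness for queries that are both long and adaptive implies one-way functions. We also do not know whether the $n^{-1/4}$ rate of Theorem 1.1 can be improved to $n^{-1/2}$.
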